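# Minimax Rates for the Inverse of a Well-conditioned Sparse Covariance Matrix: The Condition Number Enters the Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A condition number bound is imposed on a sparse covariance matrix so that its inverse can be used. We show that the bound affects the exponent of the best possible error for the inverse. Consider covariance matrices with eigenvalues at least one, condition number at most $\kappa>1$ and absolute row sums at most $s\ge4(\kappa+1)$, with $s,\kappa$ fixed. When $p\ge n^3$ and $\log p=o(n)$, the minimax rate for the entries of the inverse, and for its columns in squared Euclidean norm, is
$$\Big(\frac{\log p}{n}\Big)^{\min\{\alpha\theta,\,1/2\}},\qquad \theta=\frac{\operatorname{arccosh}\frac{\kappa+1}{\kappa-1}}{\operatorname{arccosh}\frac{2s-\kappa-1}{\kappa-1}},$$
apart from a logarithmic gap at $\alpha\theta=1/2$. Here $\alpha=1-2/b$ if the coordinates have $b\ge4$ moments bounded by a large enough constant, and $\alpha=1$ for Gaussian data. A robust, well-conditioned, polynomial-time estimator attains the rate. For rows in a large enough $\ell_q$ ball with $q<1$, and Gaussian-type fourth moments, we determine the rates up to logarithms. For $1<q<2$ the rate is logarithmic, and we determine it up to an iterated logarithm.

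## 1 Introduction

A large covariance matrix is seldom the final object of an analysis. Partial correlations, linear predictors, hedging weights and discriminant directions are all computed from its inverse. This is the main reason why thresholding estimators (Bickel and Levina, 2008) have been equipped with eigenvalue constraints (Xue et al., 2012), and why condition number constraints were introduced (Won et al., 2013).

Heavy tails are a second concern. Avella-Medina et al. (2018) showed that four moments per coordinate suffice to estimate all covariances at the Gaussian rate. Wang and Ma (2025) combined such a pilot estimator with an $\ell_1$ penalty and a condition number constraint. They study the resulting robust and well-conditioned sparse (RWS) estimator for matrices with bounded absolute row sums and bounded condition number. Their theory concerns the covariance matrix in Frobenius norm. Their applications use its inverse, and they leave guarantees for the precision matrix to future work.

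We solve the minimax problem for the inverse over this class. The answer has three features.

1. Entries and columns of the inverse can be estimated consistently as soon as $\log p=o(n)$, with no sparsity assumption on the inverse. The exponent of the rate is an explicit function of the condition number.
2. Heavy tails cost nothing for the entries of the covariance matrix, but they can halve the exponent for the entries of its inverse.
3. Inverting the RWS estimator, with a penalty at least twice the pilot error, is polynomially suboptimal as soon as there are more than four moments. Our optimal estimator never forms a covariance estimate.

We then treat $\ell_q$ rows for the other values $0<q<2$. The condition number enters the exponent there too, including in the classical range $q<1$.

We use the following notation. For a symmetric matrix $A$, $\gamma_{\min}(A)$ is its smallest eigenvalue and $\mathrm{Cond}(A)$ its condition number. The norms $\|A\|_2$, $\|A\|_1$ and $\|A\|_{\max}$ are the spectral norm, the largest absolute row sum and the largest absolute entry. The map $H_N$ keeps the $N$ largest coordinates of a vector in absolute value, and $\mathcal S_\lambda$ is coordinatewise soft thresholding. We put $\delta=\sqrt{\log p/n}$ and assume $n\ge2$. Constants $c,C>0$, including those implicit in $\asymp$, may depend on the fixed parameters of the class but not on $n$ or $p$.

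## 2 The multiscale estimation method

We observe $n$ independent copies of $X\in\mathbb R^p$ with mean zero and covariance $\Sigma$. An unknown mean is removed by differencing pairs. Write $\Omega=\Sigma^{-1}$ and $\omega_j=\Omega e_j$. The losses are
$$L_{\max}(\hat\Omega)=\|\hat\Omega-\Omega\|_{\max},\qquad L_{\rm col}(\hat\Omega)=\max_j\|\hat\Omega e_j-\omega_j\|_2^2 .$$
The first controls all partial correlations. The second controls the excess variance in predicting, or hedging, any one coordinate with the others.

### 2.1 Related works and motivation

Given a pilot $\tilde\Sigma$ with $\|\tilde\Sigma-\Sigma\|_{\max}\le C\delta$, the RWS estimator is
$$\hat\Sigma_{\rm RWS}=\mathop{\rm argmin}_{S\succ0,\ \mathrm{Cond}(S)\le\kappa_n}\ \tfrac12\|S-\tilde\Sigma\|_F^2+\lambda\sum_{i\ne j}|S_{ij}|. \tag{2.1}$$

There are two standard routes from such estimates to the inverse. The first uses spectral norm consistency. For rows in an $\ell_q$ ball with $q<1$, the optimal spectral rate is $\delta^{1-q}$ (Cai and Zhou, 2012). It gives $L_{\max}\le C\delta^{1-q}$ and $L_{\rm col}\le C\delta^{2-2q}$, which say nothing at $q=1$. Rigollet and Tsybakov (2012) reach $q<2$, but for $\Sigma$ itself in Frobenius norm.

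The second route assumes that $\Omega$ is sparse or has controlled $\ell_1$ norm (Cai et al., 2011, 2016; Ren et al., 2015; Janková and van de Geer, 2015; Wu et al., 2021). Bounded row sums do not pass to the inverse (Tessera, 2009). In our class $\|\Omega\|_1$ can be of order $p^{(1-\theta)/2}$, as the matrices in Appendix B show.

### 2.2 The minimax rate

**Condition 1.** For fixed $\kappa>1$ and $s\ge4(\kappa+1)$, the matrix $\Sigma$ belongs to
$$\mathcal U(s,\kappa)=\{\Sigma:\ \|\Sigma\|_1\le s,\ \mathrm{Cond}(\Sigma)\le\kappa,\ \gamma_{\min}(\Sigma)\ge1\}.$$

This is the class of Wang and Ma with the unit of measurement fixed. The condition number constraint is redundant when $s\le\kappa$, so the restriction on $s$ omits only the window $\kappa<s<4(\kappa+1)$. Define
$$m=\frac{\kappa+1}2,\quad w=\frac{\kappa-1}2,\quad g=\operatorname{arccosh}\frac mw,\quad h=\operatorname{arccosh}\frac{s-m}w,\quad \theta=\frac gh\in(0,1).$$

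**Condition 2.** One of the following holds.

- (a) $\max_j\|X_j\|_{L_b}\le K$ for a fixed $b\in[4,\infty)$. In this case put $\alpha=1-2/b$.
- (b) $\|u^\top X\|_{L_4}\le K$ for all unit vectors $u$. In this case put $\alpha=1$.

Case (a) with $b=4$ is the usual setting for robust pilots. Case (b) includes the Gaussian laws.

Our analytic tool is the following bound, which is in the tradition of Shneiberg (1974) and Demko et al. (1984).

**Lemma 2.1.** *Under Condition 1, $\|\omega_j-H_N\omega_j\|_2^2\le C(N+1)^{-\theta}$ for all $j$ and all $N\ge0$.*

*Proof.* See Appendix A. □

Let $\mathcal R_{\max}$ be the infimum of all $r$ for which some estimator satisfies $\Pr(L_{\max}>r)\le1/4$ under every law in the class. Define $\mathcal R_{\rm col}$ in the same way.

**Theorem 2.2.** *Consider the laws satisfying Conditions 1 and 2, with $K$ a large enough constant. Let $p\ge n^3$ and let $\delta$ be small enough. If $\alpha\theta\ne1/2$, then*
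$$\mathcal R_{\max}\asymp\mathcal R_{\rm col}\asymp\Big(\frac{\log p}n\Big)^{\min\{\alpha\theta,\,1/2\}}.$$
*If $\alpha\theta=1/2$, the lower bound is unchanged and the upper bound gains a factor $\log^2(1/\delta)$. In case (b) the same statements hold for the subclass of Gaussian laws.*

*Proof.* See Appendix B. □

**Remark 1.** For large $\kappa$ and fixed $s/\kappa$, we have $\theta\sim2/(h\sqrt\kappa)$. As $\varepsilon\to0$, accuracy $\varepsilon$ requires $n\asymp\varepsilon^{-1/(\alpha\theta)}\log p$ observations. The power of $1/\varepsilon$ therefore grows like $\sqrt\kappa$.

**Proposition 1.** *Let $0<\lambda\le1$ and $p\ge C/\lambda$. There is a matrix $\Sigma$ satisfying Condition 1 such that, whenever $\|\tilde\Sigma-\Sigma\|_{\max}\le\lambda/2$, we have $L_{\rm col}(\hat\Sigma_{\rm RWS}^{-1})\ge c\lambda^\theta$ for every $\kappa_n$.*

*Proof.* See Appendix B. □

With $\lambda\asymp\delta$, the exponent of this plug-in estimator is at most $\theta/2$. That is strictly below the optimal exponent whenever $\alpha>1/2$.

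### 2.3 The multiscale thresholding algorithm

We solve $\Sigma x=e_j$ iteratively and estimate each product $\Sigma x$ directly from the data. The main idea is to split $x$ by the size of its coordinates and to threshold the image of each piece at its own noise level. This lets many covariances, each too small to detect, add up to a detectable signal.

Let $G=\lceil48\log p\rceil$. For a batch of $G$ groups of $\mu$ observations, let $\mathrm{MoM}$ be the coordinatewise median of the group means. Let $x^{(k)}$ keep the coordinates of $x$ whose rank in decreasing absolute value lies in $[2^k,2^{k+1})$. Put $\zeta=1/(2\alpha)$ and $K_1=\max\{s,K^2\}$. For a known symmetric matrix $A$, we estimate $(\Sigma-A)x$ by
$$D_A(x)=\sum_{k\ge0}\mathcal S_{\lambda_k}\Big(\mathrm{MoM}\big(XX^\top x^{(k)}\big)-Ax^{(k)}\Big),\qquad \lambda_k=\frac{2K_12^{k(\zeta-1/2)}\|x^{(k)}\|_2}{\sqrt\mu}. \tag{2.2}$$
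In this subsection $A=0$. Put $C_1=28^4(K_1s)^2$.

**Algorithm 1.**

1. For each $j$, start from $x=0$. For $N=1,2,4,\dots,N_*$, repeat $\lceil6s\rceil$ times the update
$$x\leftarrow H_N\big(x-s^{-1}(D_0(x)-e_j)\big).$$
Each update uses a fresh batch with $\mu=\lceil C_1N^{2\zeta}\rceil$, shared by all $j$. Here $N_*$ is the largest power of two for which at most $n/2$ observations are used. Call the output $\hat\omega_j$.
2. With the remaining observations, compute
$$\check\Omega_{ij}=e_j^\top\hat\omega_i+e_i^\top\hat\omega_j-\mathrm{MoM}\big((\hat\omega_i^\top X)(\hat\omega_j^\top X)\big).$$
3. For any $\kappa_n\ge\kappa$, let $\hat\Omega$ minimize $\|W-\check\Omega\|_{\max}+\max_j\|We_j-\hat\omega_j\|_2^2$ over the convex set $\{W\succeq s^{-1}I,\ \mathrm{Cond}(W)\le\kappa_n\}$.

The outer loop is iterative hard thresholding with relaxed sparsity (Jain et al., 2014), which Liu et al. (2019) combined with robust gradients. Step 2 is a one-step correction as in Janková and van de Geer (2015). The gain in rate comes from (2.2).

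**Theorem 2.3.** *Assume Conditions 1 and 2, $p\ge n$, and $\delta$ small enough. With probability at least $1-1/p$, Algorithm 1 gives*
$$L_{\max}(\hat\Omega)+L_{\rm col}(\hat\Omega)\le C(\log p/n)^{\min\{\alpha\theta,1/2\}},$$
*with an extra factor $\log^2(1/\delta)$ if $\alpha\theta=1/2$.*

*Proof.* See Appendix C. □

The algorithm runs in polynomial time. Since $\kappa_n=s$ is always allowed, it needs neither $\kappa$ nor $\theta$.

### 2.4 Extensions

We now consider the constraint
$$\max_i\sum_j|\sigma_{ij}|^q\le R. \tag{2.3}$$
For $q<1$ it implies bounded row sums, and we keep their bound $s$ as an explicit parameter.

**Theorem 2.4.** *Let $0<q<1$. Consider the laws satisfying Conditions 1 and 2(b) and (2.3), with $K,R$ large enough constants. Put $\rho=1-q+q\min\{\theta,1/2\}$ and $\rho'=\min\{\rho,1/2\}$. For $p\ge n^3$ and $\delta$ small enough,*
$$cn^{-\rho}\le\mathcal R_{\rm col}\le C(\log p/n)^{\rho},\qquad cn^{-\rho'}\le\mathcal R_{\max}\le C(\log p/n)^{\rho'}.$$
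*If $\theta=1/2$, the upper bounds gain a factor $\log^2(1/\delta)$.*

*Proof.* See Appendix D. □

Both exponents strictly exceed those obtained through the spectral norm. When $p$ is polynomial in $n$, the entries of $\Omega$ are estimable at the parametric rate, up to logarithms, exactly when $q(1-\theta)\le1/2$.

**Theorem 2.5.** *Let $1<q<2$, $\kappa>1$ and $R\ge2\kappa^q$. Consider the laws satisfying (2.3), $\mathrm{Cond}(\Sigma)\le\kappa$, $\gamma_{\min}(\Sigma)\ge1$, and Condition 2 with $K$ large enough. Put $\ell=\log(n/\log p)$, $\beta=q/(2-q)$ and $\varrho=2g/\log\beta$. For $p\ge n^3$ and $\delta$ small enough, both $\mathcal R_{\max}$ and $\mathcal R_{\rm col}$ lie between $c\,\ell^{-\varrho}$ and $C(\ell/\log\ell)^{-\varrho}$.*

*Proof.* See Appendix E. □

The class of Wang and Ma is thus the last one in the $\ell_q$ scale on which a polynomial rate is possible.

## 3 Numerical illustration

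The table evaluates the exponent $\min\{\alpha\theta,1/2\}$ at $s=4(\kappa+1)$. These are values of the formula, not simulation results.

| $\kappa$ | $s$ | $\theta$ | four moments | eight moments | Gaussian |
|---|---|---|---|---|---|
| 1.5 | 10 | 0.54 | 0.27 | 0.40 | 0.50 |
| 4 | 20 | 0.35 | 0.17 | 0.26 | 0.35 |
| 9 | 40 | 0.24 | 0.12 | 0.18 | 0.24 |
| 100 | 404 | 0.076 | 0.038 | 0.057 | 0.076 |

In every cell, the entries of $\Sigma$ itself are estimable with exponent $1/2$. A condition number that is harmless in floating-point arithmetic can therefore be a severe statistical obstacle in the worst case.

## 4 Concluding remark

We have determined how conditioning, sparsity and tail weight combine in the minimax rate for the inverse of a weakly sparse covariance matrix. The results do not cover the window $\kappa<s<4(\kappa+1)$ or growing $s$ and $\kappa$, and the lower bounds are not proved for $p<n^3$. The logarithmic gaps stated in the theorems remain open. The constants in Algorithm 1 are chosen for the proof and would need calibration in practice.

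# Appendix

## A Proof of Lemma 2.1

After dividing $\Sigma$ by $\gamma_{\min}(\Sigma)$, we may assume that its spectrum lies in $[1,\kappa]=[m-w,m+w]$. We conjugate by exponential weights, as in Combes and Thomas (1973). We then expand the resulting kernel in an alternating cosine series, as in the classical proof of Bernstein's inequality.

**Step 1: the kernel.** Put $c_\star=\theta\sinh g/\sinh h$ and $f(x)=\cosh\theta x-c_\star\cosh x$. Let $\psi_0$ be the $2h$-periodic extension of $f|_{[-h,h]}$, and let
$$\psi(x)=\psi_0(x)+c_\star\big(1+\cos(\pi x/h)\big).$$
Then $\psi(0)=1+c_\star$ and $\psi(h)=\cosh g-c_\star\cosh h$, so
$$m\psi(0)-w\psi(h)=c_\star s. \tag{A.1}$$

Since $\sinh\theta x/\sinh x$ decreases for $x>0$, the function $f$ increases on $[0,h]$ and decreases afterwards. For $y\ge0$,
$$f(h+y)-f(h-y)=2\sinh g\,(\sinh\theta y-\theta\sinh y)\le0 .$$
This gives $\psi_0\ge f$ on $[0,2h]$. For $x\ge2h$ we have $f(x)\le f(0)=\min\psi_0$. Hence $\psi\ge f$ everywhere. Also $\psi_0(x)\le\cosh\theta x-c_\star$. Together these give
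$$|\cosh\theta x-\psi(x)|\le c_\star\cosh x\qquad(x\in\mathbb R). \tag{A.2}$$

For $t=k\pi/h$, direct integration gives
$$\int_0^hf(x)\cos tx\,dx=(-1)^k\frac{c_\star(1-\theta^2)\sinh h}{(\theta^2+t^2)(1+t^2)}.$$
Therefore $\psi(x)=\sum_{k\ge0}(-1)^k\nu_k\cos(k\pi x/h)$, where the $\nu_k$ are summable, $\nu_k>0$ for $k\neq1$, and
$$\nu_1=c_\star\Big[\frac{2h(h^2-g^2)\sinh h}{(g^2+\pi^2)(h^2+\pi^2)}-1\Big].$$
The assumption $s\ge8m$ means $\cosh h\ge7\cosh g$. It implies $h>2.6$, $h-g\ge\log7>1.9$, and $\sinh h\ge\sqrt{48}\cosh g\ge0.69(g^2+\pi^2)$. The fraction is thus at least $0.69\cdot3.8/2.5>1$, and $\nu_1>0$.

**Step 2: a weighted inequality.** Let $y=\Omega e_j$, so that $\|y\|_2\le1$. For $\tau\ge0$ define
$$\Phi_i=\frac\theta{1+\theta}\log\frac1{|y_i|}\in[0,\infty],\qquad\phi_i=\min\{\Phi_i,\tau\},\qquad u_i=y_ie^{\phi_i}.$$
By symmetry of $\Sigma$,
$$Q:=\sum_{i,l}\sigma_{il}u_iu_l\cosh(\phi_i-\phi_l)=\sum_iy_ie^{2\phi_i}(\Sigma y)_i=y_je^{2\phi_j}\le1 .$$

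Put $x_{il}=(\phi_i-\phi_l)/\theta$. If $0<|y_i|\le|y_l|$, then $0\le(1+\theta)x_{il}\le\log|y_l/y_i|$, and so $x_{il}\le\log|u_l/u_i|$. Thus $|u_iu_l|\cosh x_{il}\le(u_i^2+u_l^2)/2$ for all $i,l$. By (A.2),
$$Q\ge\sum_k(-1)^k\nu_k\,z_k^*\Sigma z_k-c_\star s\|u\|_2^2,\qquad (z_k)_i=u_ie^{\mathrm ik\pi\phi_i/g}.$$
Write $(-1)^k\Sigma=((-1)^km-w)I+E_k$, where $E_k=\Sigma-I$ for even $k$ and $E_k=\kappa I-\Sigma$ for odd $k$. The multiples of $\|u\|_2^2$ cancel by (A.1), and every $E_k$ is positive semidefinite. So, for every $\tau\ge0$,
$$\nu_0\,z_0^*(\Sigma-I)z_0+\nu_1\,z_1^*(\kappa I-\Sigma)z_1\le1. \tag{A.3}$$

**Step 3: comparing two cutoffs.** Let $v$ and $\tilde v$ be the increments of $z_0$ and $z_1$ when the cutoff moves from $\tau$ to $\tau+g/2$, with $\tilde v$ divided by the phase $e^{\mathrm i\pi\tau/g}$. With $d_i=\min\{(\Phi_i-\tau)_+,g/2\}$,
$$v_i=y_ie^\tau(e^{d_i}-1),\qquad\tilde v_i=y_ie^\tau\big(e^{(1+\mathrm i\pi/g)d_i}-1\big).$$
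Put $T^2=e^{2\tau}\sum_iy_i^2d_i^2$. Then $\|v\|_2+\|\tilde v\|_2\le CT$. Since $\sin(\pi d_i/g)\ge2d_i/g$, we also have $\operatorname{Im}(v^\top\tilde v)\ge2T^2/g$.

By (A.3), both $\|(\Sigma-I)v\|_2$ and $\|(\kappa I-\Sigma)\tilde v\|_2$ are at most $C$. Therefore
$$(\kappa-1)|v^\top\tilde v|=|v^\top(\Sigma-I)\tilde v+v^\top(\kappa I-\Sigma)\tilde v|\le CT,$$
which forces $T\le C$. Keeping only the indices with $d_i=g/2$ gives
$$\sum_{|y_i|\le t}y_i^2\le Ct^{2\theta/(1+\theta)}\qquad(0<t\le1).$$
For $t$ near one this is trivial from $\|y\|_2\le1$. Summing over dyadic ranges shows that at most $Ct^{-2/(1+\theta)}$ coordinates exceed $t$ in absolute value. Choosing $t\asymp N^{-(1+\theta)/2}$ proves the lemma for large $N$, and bounded $N$ is trivial. □

## B Proofs of Theorem 2.2 and Proposition 1

The upper bound is Theorem 2.3. For the lower bound we use Le Cam's method in the following form. Suppose that one law in the class and a mixture of laws in the class have $n$-sample $\chi^2$ divergence at most $1/4$. Suppose also that the inverse covariance of each component is at loss at least $r$ from that of the single law. Then the minimax risk is at least $r/4$, because $L_{\max}$ and $L_{\rm col}^{1/2}$ are given by norms.

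**Chains.** Take disjoint sets $V_0=\{1\},V_1,\dots,V_k$ of sizes $N_l$, and put $u_l=N_l^{-1/2}\mathbf 1_{V_l}$. Let $P_l$ be a nonnegative matrix supported on $V_l\times V_{l+1}$ with $P_lu_{l+1}=u_l$ and $P_l^\top u_l=u_{l+1}$. Its row and column sums are $(N_{l+1}/N_l)^{\pm1/2}$, so $\|P_l\|_2\le1$. Unless stated otherwise, $P_l=u_lu_{l+1}^\top$. Define
$$\Sigma_0=mI-\frac w2\sum_{l<k}(P_l+P_l^\top),\qquad\Sigma_B=\Sigma_0-B-B^\top,\qquad\Sigma_+=\Sigma_0+\frac w2u_ku_k^\top .$$
Here $\|B\|_2\le w/2$, the nonzero rows of $B$ lie in $V_k$, and its nonzero columns lie outside the chain. After subtracting $mI$, each of these matrices has at most two nonzero blocks per block row, of norm at most $w/2$. All three therefore have spectrum in $[1,\kappa]$. Their Gaussian laws satisfy Condition 2 for large $K$.

The span of the $u_l$ is invariant under $\Sigma_0$. With $\Omega_0=\Sigma_0^{-1}$, solving the tridiagonal system gives
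$$\omega:=\Omega_0e_1=\sum_{l\le k}x_lu_l,\qquad x_l=\frac2w\,\frac{\sinh((k+1-l)g)}{\sinh((k+2)g)},\qquad x_k\asymp e^{-gk}. \tag{B.1}$$

Let $\omega'=\Sigma_B^{-1}e_1$. Then $\Sigma_B(\omega'-\omega)=B^\top\omega$. Since $\omega^\top\Sigma_B\omega=e_1^\top\omega$, we also have $e_1^\top(\omega'-\omega)=(\omega'-\omega)^\top\Sigma_B(\omega'-\omega)$. So, in both losses, $\Sigma_B^{-1}$ is separated from $\Omega_0$ by at least
$$\kappa^{-2}x_k^2\,\|B^\top u_k\|_2^2. \tag{B.2}$$
By the Sherman–Morrison formula, $\Omega_0-\Sigma_+^{-1}$ is a multiple of order one of $\Omega_0u_ku_k^\top\Omega_0$. So $\Sigma_+^{-1}$ is separated from $\Omega_0$ by at least $cx_k^2$ in both losses.

**Level sizes.** Take $N_l=a_l^2$, where $a_{-1}=0$, $a_0=1$ and $a_{l+1}=\lfloor2a_l\cosh h\rfloor-a_{l-1}$. The numbers $b_l=a_l-e^{-h}a_{l-1}$ satisfy $e^hb_l-1<b_{l+1}\le e^hb_l$. Since $e^h>13$, it follows that $e^{hl}/2\le a_l\le2e^{hl}$. Hence
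$$x_k^2\asymp N_k^{-\theta}.$$
An absolute row sum of $\Sigma_0$ at level $l<k$ equals $m+w(a_{l+1}+a_{l-1})/(2a_l)\le s$. All other row sums are at most $m+w/2$. Thus $\Sigma_0$ and $\Sigma_+$ lie in $\mathcal U(s,\kappa)$. So does $\Sigma_B$ when the absolute row and column sums of $B$ are at most $w/2$.

**Gaussian mixtures.** Let $B$ be random with $\|B\|_2\le c_1:=\min\{w/2,1/4\}$, and let $B'$ be an independent copy. A Gaussian integral, used in the same way by Cai and Zhou (2012), gives the divergence of the mixture from $N(0,\Sigma_0)^{\otimes n}$:
$$1+\chi^2=\mathrm E\det\big(I-\Omega_0BB'^\top/m\big)^{-n}. \tag{B.3}$$
Our chains will occupy at most $Cn\le p/2$ coordinates. For independent uniform $M$-subsets $S,S'$ of the other coordinates, comparison with sampling with replacement (Hoeffding, 1963, Theorem 4) gives
$$\mathrm E\,z^{|S\cap S'|}\le\exp(2M^2z/p)\qquad(z\ge1). \tag{B.4}$$

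Take $B=\tau M^{-1/2}u_k\mathbf 1_S^\top$ with one of two choices:

- (i) $k=0$, $M=\lceil1/\delta\rceil$ and $\tau=c_1M^{-1/2}$.
- (ii) $k$ minimal with $N_k\ge\delta^{-2}$, $M=N_k$ and $\tau=c_1$.

In both cases the row and column sums of $B$ are at most $c_1$, $M\le Cn$, and $n\tau^2/M\le(\log p)/16$. The determinant in (B.3) is at least $1-\tau^2|S\cap S'|/M$. Hence
$$1+\chi^2\le\mathrm E\,p^{|S\cap S'|/8}\le\exp(Cp^{2/3+1/8-1})\le5/4$$
for large $p$. By (B.2), choice (i) gives the lower bound $c\delta$ and choice (ii) gives $c\delta^{2\theta}$. This proves case (b) with Gaussian laws.

**Heavy tails.** In case (a) it remains to prove the bound $c\delta^{2\alpha\theta}$. We hide a perturbation in a rare event, as in lower bounds for mean estimation (Devroye et al., 2016). Put $\epsilon=\delta^2/8$ and take $k$ minimal with $N_k\ge\epsilon^{-\alpha}$.

On the coordinates of the chain, consider $Z+\xi u_k$. Here $Z$ is Gaussian with covariance $\Sigma_0$, and $\xi$ is independent and symmetric, with $\xi^2=w/(2\epsilon)$ with probability $\epsilon$ and $\xi=0$ otherwise. The covariance is $\Sigma_+$. Condition 2(a) holds because
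$$\mathrm E|\xi N_k^{-1/2}|^b=(w/2)^{b/2}(\epsilon^{-\alpha}/N_k)^{b/2}\le(w/2)^{b/2}.$$

Let the single law consist of $\lfloor\sqrt p\rfloor$ independent copies of this vector, padded with independent $N(0,m)$ coordinates. The copies fit because $Cn\sqrt p\le p$. The $i$th alternative sets $\xi=0$ in copy $i$. Under the single law, the $n$-sample likelihood ratios of these alternatives are independent, have mean one, and are at most $(1-\epsilon)^{-n}\le p^{1/4}$. Their uniform mixture therefore has $\chi^2\le p^{1/4}/\lfloor\sqrt p\rfloor\le1/4$. The separation is $cx_k^2\asymp\delta^{2\alpha\theta}$. This proves Theorem 2.2. □

**Proof of Proposition 1.** Take $k$ minimal with $N_k\ge w/\lambda$. Let $\Sigma$ be the chain with one further level $S$ of size $N_k$. It has the form $\Sigma_B$ and lies in $\mathcal U(s,\kappa)$. Its entries between $S$ and $S^c$ are at most $\lambda/2$ in absolute value, so those of the pilot are at most $\lambda$.

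Setting these entries to zero in a feasible matrix preserves feasibility and does not increase (2.1). By strict convexity, $\hat\Sigma_{\rm RWS}$ is block diagonal, and $\hat\Sigma_{\rm RWS}^{-1}e_1$ vanishes on $S$. By (B.1), the squared norm of $\Sigma^{-1}e_1$ on $S$ is at least $cN_k^{-\theta}\ge c\lambda^\theta$. □

## C Proof of Theorem 2.3

**Step 1: moments.** For every $N$-sparse unit vector $u$,
$$\|X_i\,u^\top X\|_{L_2}\le K_1N^{\zeta-1/2},\qquad\|u^\top X\|_{L_4}^2\le K_1N^\zeta. \tag{C.1}$$
In case (b) this is immediate. In case (a), interpolate between $\|u^\top X\|_{L_2}\le\sqrt s$ and $\|u^\top X\|_{L_b}\le K\sqrt N$. This gives $\|u^\top X\|_{L_r}\le K_1^{1/2}N^{\zeta(1-2/r)}$ for $2\le r\le b$. Taking $r=4$ gives the second bound. Taking $r=2/\alpha$ and using Hölder's inequality gives the first.

By the inequalities of Chebyshev and Hoeffding, a scalar $Y$ satisfies
$$|\mathrm{MoM}(Y)-\mathrm EY|\le2\|Y\|_{L_2}/\sqrt\mu \tag{C.2}$$
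with probability at least $1-e^{-G/8}\ge1-p^{-6}$. We apply this conditionally on earlier batches. The algorithm computes at most $2p^4$ scalar medians, so all of them satisfy (C.2) with probability at least $1-1/p$. We work on this event.

**Step 2: the product estimate.** Suppose $\|\Sigma-A\|_1\le\eta$, and let $y=(\Sigma-A)x^{(k)}$. By (C.1) and (C.2), the $k$th term of (2.2) has error at most $\min\{|y_i|,2\lambda_k\}$ in coordinate $i$. Its squared Euclidean error is therefore at most
$$2\lambda_k\|y\|_1\le2\lambda_k\eta2^{k/2}\|x^{(k)}\|_2=4K_1\eta\mu^{-1/2}2^{k\zeta}\|x^{(k)}\|_2^2.$$
With $\Lambda(x)=\sum_k2^{k\zeta/2}\|x^{(k)}\|_2$, we obtain
$$\|D_A(x)-(\Sigma-A)x\|_2\le2(K_1\eta)^{1/2}\mu^{-1/4}\Lambda(x). \tag{C.3}$$

Fix $\omega=\omega_j$. The norm of $x^{(k)}$ is at most the distance from $x$ to the $(2^k-1)$-sparse vectors. By Lemma 2.1, this is at most $\|x-\omega\|_2+C2^{-k\theta/2}$. So, if $x$ is $N$-sparse and $N$ is a power of two,
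$$\Lambda(x)\le N^{\zeta/2}\big(7\|x-\omega\|_2+C\Gamma(N)\big),\qquad\Gamma(N):=N^{-\zeta/2}\sum_{2^k\le N}2^{k(\zeta-\theta)/2}. \tag{C.4}$$
We have $\Gamma(N)\ge N^{-\theta/2}$ and $\Gamma(N/2)\le2\Gamma(N)$. Moreover $\Gamma(N)^2\asymp N^{-\min\{\theta,\zeta\}}$, with an extra factor $\log^2(2N)$ if $\theta=\zeta$.

**Step 3: contraction.** Let $y=x-s^{-1}(D_0(x)-e_j)$. The spectrum of $\Sigma$ lies in $[1,s]$. Using (C.3) with $\eta=s$, (C.4) and the choice of $C_1$, we get
$$\|y-\omega\|_2\le\Big(1-\frac1{2s}\Big)\|x-\omega\|_2+C\Gamma(N).$$

Put $N'=\lfloor N/(16s^2)\rfloor$ and $\omega'=H_{N'}\omega$. Let $S$ and $T$ be the index sets kept by $H_Ny$ and $H_{N'}\omega$. Every coordinate of $y$ in $T\setminus S$ is no larger in absolute value than every coordinate in $S\setminus T$, and $|T\setminus S|/|S\setminus T|\le N'/N$. Thus
$$\|y_{T\setminus S}\|_2\le(4s)^{-1}\|y_{S\setminus T}\|_2\le(4s)^{-1}\|y-\omega'\|_2.$$
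Now $H_Ny-\omega'=(y-\omega')_{S\cup T}-y_{T\setminus S}$ and $\|\omega-\omega'\|_2\le C\Gamma(N)$. It follows that
$$\|H_Ny-\omega\|_2\le\Big(1-\frac1{4s}\Big)\|x-\omega\|_2+C\Gamma(N).$$

The $\lceil6s\rceil$ updates at level $N$ therefore multiply the error by at most $1/4$ and add at most $C\Gamma(N)$. The initial error is at most $1=\Gamma(1)$. By induction, $\|\hat\omega_j-\omega_j\|_2\le C\Gamma(N_*)$. The batch sizes grow geometrically, so $N_*^\zeta\asymp1/\delta$. Hence $\Gamma(N_*)^2$ is of the order claimed in the theorem.

**Step 4: entries.** We have the identity
$$e_j^\top\hat\omega_i+e_i^\top\hat\omega_j-\hat\omega_i^\top\Sigma\hat\omega_j=\Omega_{ij}-(\hat\omega_i-\omega_i)^\top\Sigma(\hat\omega_j-\omega_j). \tag{C.5}$$
By (C.1), $\|x^\top X\|_{L_4}\le K_1^{1/2}\Lambda(x)$. So the median defining $\check\Omega_{ij}$ has error at most
$$C\delta\Lambda(\hat\omega_i)\Lambda(\hat\omega_j)\le C\delta N_*^\zeta\Gamma(N_*)^2\le C\Gamma(N_*)^2 .$$
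Thus $\Omega$ is feasible in the final convex program, with objective value at most $C\Gamma(N_*)^2$. The triangle inequality completes the proof. □

## D Proof of Theorem 2.4

**Upper bound.** On a fixed fraction of the sample, let $A$ be $\mathrm{MoM}(XX^\top)$ soft thresholded at a large multiple of $\delta$. By (C.2), $|A_{ij}-\sigma_{ij}|\le\min\{|\sigma_{ij}|,C\delta\}$. Hence $\|\Sigma-A\|_1\le\eta:=C\delta^{1-q}\le1/2$ and $\|A^{-1}\|_2\le2$.

Let $N\asymp\delta^{-2q}$ be a power of two. Starting from zero, perform $\lceil1/(1-q)\rceil$ updates
$$x^+=A^{-1}\big(e_j-D_A(H_Nx)\big)$$
on fresh batches with $\mu\asymp\delta^{-2}$. The true column satisfies $\omega=A^{-1}(e_j-(\Sigma-A)\omega)$, and $\|H_Nx-\omega\|_2\le2\|x-\omega\|_2+C\Gamma(N)$. Here $\zeta=1/2$ and $\eta^{1/2}\mu^{-1/4}N^{1/4}\asymp\eta$. So (C.3) and (C.4) give
$$\|x^+-\omega\|_2\le C\eta\big(\|x-\omega\|_2+\Gamma(N)\big).$$
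The final error is at most $C\delta+C\eta\Gamma(N)\le C\eta\Gamma(N)$. Its square is the claimed bound for $\mathcal R_{\rm col}$. For the entries, use $\check\Omega$ on a further batch and apply (C.5). Under Condition 2(b), the median there has error at most $C\delta$.

**Lower bound.** Use the level sizes of Appendix B with sparse links. Identify $V_l$ with the cells of a partition of $[0,1]$ into $N_l$ equal intervals, and put $(P_l)_{IJ}=\sqrt{N_lN_{l+1}}\,|I\cap J|$. Each row of $\Sigma_0$ then has a bounded number of nonzero entries, so (2.3) holds with radius $R-1$ when $R$ is large.

Let $W$ be the $V_k\times V_k$ block of $\Omega_0$. The Neumann series shows that $W$ is entrywise nonnegative. Since $Wu_k=(u_k^\top\Omega_0u_k)u_k$, its row and column sums are at most one.

Put $\epsilon=n^{-1/2}$ and $d=\lfloor n^{q/2}\rfloor$. Fix $k$ with $t:=a_k\le d$, and put $M=\lfloor td/4\rfloor$. Draw a uniform $M$-set $S$ outside the chain. For each $j\in S$ in turn, insert $t$ entries equal to $\epsilon$ in column $j$ of $B$, one at a time. Choose each row uniformly among the rows of $V_k$ that have fewer than $d$ entries and have not yet been used in column $j$. At most $Mt/d+t-1\le t^2/2$ of the $t^2$ rows are ever excluded.

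The row and column sums of $B$ are at most $d\epsilon\le c_1$ for large $n$. Also, $B$ adds at most $d\epsilon^q\le1$ to the sums in (2.3). So $\Sigma_B$ is in the class. By (B.2), the separation is at least
$$cx_k^2M/n\asymp t^{1-2\theta}d/n. \tag{D.1}$$

To bound (B.3), condition on $B$ and $S'$ and reveal the entries of $B'$ in order. Let $B''$ be the part revealed so far, and let $F=WBB''^\top/m$, regarded as a matrix on $V_k$. It is nonnegative, with row and column sums at most $1/2$. Revealing the entry $(i,j)$ multiplies $\det(I-F)$ by $1-\epsilon z_i$, where
$$z=(I-F)^{-1}WBe_j/m .$$
If $j\notin S$, then $z=0$. Otherwise $0\le z_i\le2\epsilon$ and $\sum_iz_i\le2t\epsilon$. In that case $(1-\epsilon z_i)^{-n}\le1+Cn\epsilon z_i$, whose conditional mean is at most $1+C/t$.

Each column in $S\cap S'$ thus contributes a factor of at most $e^C$. By (B.4), $1+\chi^2\le\exp(CM^2/p)\le5/4$.

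In (D.1), take $k=0$ if $\theta\ge1/2$, and otherwise take $k$ maximal with $a_k\le d$. This gives $cn^{-\rho}$ in both losses. The further bound $\mathcal R_{\max}\ge cn^{-1/2}$ follows from the two covariances $mI$ and $mI+cn^{-1/2}e_1e_1^\top$. □

## E Proof of Theorem 2.5

**Upper bound.** We first bound the tails of $\omega_j$, for which we may rescale the spectrum into $[1,\kappa]$. Define a polynomial $Q_k$ by
$$1-tQ_k(t)=T_k((m-t)/w)/T_k(m/w),$$
where $T_k$ is the Chebyshev polynomial. Then $\|\omega_j-Q_k(\Sigma)e_j\|_2\le2e^{-gk}$, and the coefficients of $Q_k$ have absolute sum at most $C^k$.

The matrix $\Sigma$ is bounded from $\ell_1$ to $\ell_q$ and from $\ell_2$ to $\ell_2$. By the Riesz–Thorin theorem, it is uniformly bounded from $\ell_{r_i}$ to $\ell_{r_{i+1}}$, where $1/r_i=(1+\beta^{-i})/2$. Hence $\|Q_k(\Sigma)e_j\|_{r_k}\le C^k$. Using $\|y-H_Ny\|_2\le N^{1/2-1/r}\|y\|_r$, we obtain
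$$\|\omega_j-H_N\omega_j\|_2\le2e^{-gk}+C^k\exp(-\beta^{-k}\log N/2).$$
Take $k$ maximal with $\beta^k\le c\log N/\log\log N$, for a small $c$. The squared tail is then at most $\varepsilon_N:=C(\log\log N/\log N)^\varrho$.

Let $\hat\Sigma$ be a member of the convex covariance class that is nearest to $\mathrm{MoM}(XX^\top)$ in the maximum norm. Put $\hat\Omega=\hat\Sigma^{-1}$ and $\Delta=\hat\Sigma-\Sigma$. By (C.2), $\|\Delta\|_{\max}\le C\delta$. With (2.3), this gives $\|\Delta e_i\|_2\le C\delta^{1-q/2}$. Also $\|\Delta\|_2\le C$.

For $N=\lfloor\delta^{q/2-1}\rfloor$, it follows that $\|\Delta H_Nx\|_2\le CN^{-1/2}\|x\|_2$ for every $x$. In the identity $\hat\Omega-\Omega=-\hat\Omega\Delta\Omega$, split each column of $\Omega$ and of $\hat\Omega$ into its $N$ largest coordinates and the rest. Both losses are then at most $C(N^{-1/2}+\varepsilon_N)$. Since $\log N\asymp\ell$, this is the upper bound.

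**Lower bound.** Use the chain of Appendix B with $P_l=u_lu_{l+1}^\top$, $N_0=1$ and $N_{l+1}=\lfloor2N_l^\beta\rfloor$. Put $M=\lceil\delta^{-2}\rceil$, choose $k$ with $N_k<M\le N_{k+1}$, and take $B=c_1M^{-1/2}u_k\mathbf 1_S^\top$ with $S$ a uniform $M$-set.

Consider a row in a level of size $N$. An adjacent level of size $N'$ contributes at most $(w/2)^q(N'/N^\beta)^{1-q/2}$ to its sum in (2.3). Each such sum is therefore at most $m^q+3(w/2)^q\le R$, so all the matrices are in the class.

The $\chi^2$ bound of Appendix B applies unchanged, because $M\le Cn$ and $nc_1^2/M\le(\log p)/16$. Finally, $\log N_l\ge\beta^{l-1}\log2$ for $l\ge1$, so $\beta^k\le C\ell$. By (B.1) and (B.2), the separation is at least $ce^{-2gk}\ge c\,\ell^{-\varrho}$. □
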